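# The Safety Stock of Satisficing in Bandits with Knapsacks: Learning Costs a Factor of at Most e

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much spare budget is needed for constant satisficing regret in bandits with knapsacks, and how much of it is due to learning. For nondegenerate finite-armed instances with horizon $T$, we show that the transition occurs when the spare budget, valued at dual prices, is a constant times $\sqrt{T\log T}$. With known distributions the constant is $\sigma$, the standard deviation of dual-priced consumption. With unknown distributions it is at most $e\sigma$, for any number of arms and resources, and the factor $e$ cannot be improved. When one resource binds and reward and consumption noise are weakly correlated (for example, independent), the constant is exactly $\kappa=\sigma e^{\phi\cot\phi}$, where $\cos\phi$ is an explicit ratio of standard deviations. In that case a spare budget $\gamma\sqrt{T\log T}$ with $\gamma<\kappa$ gives local minimax regret exponent $(1-\gamma^2/\kappa^2)/2$. The upper bounds are attained by a linear feedback rule that needs no knowledge of the instance. The lower bound tests the learner against a family of instances along one drifting sample path.

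## 1. Introduction

A learner in bandits with knapsacks (BwK) pays for each pull out of a fixed stock of resources, and has to discover both what the arms earn and what they cost. Feng, Ma and Zhu (2026) introduced a satisficing version of this problem. In each period the learner is charged the amount by which the mean reward of its randomized policy falls short of a threshold $S$. They prove that the total charge stays bounded as the horizon $T$ grows, provided the value of the LP relaxation exceeds $S$ by a fixed gap $\Delta$.

A fixed gap means that the learner holds a constant fraction more stock than the target requires. Often, however, the target comes first and the stock is bought to meet it:

- **Cloud Service:** An operator promises a quality level and prepays for computing. Every credit beyond the expected requirement is bought as insurance.
- **Inventory Management:** A retailer fixes an availability target and then has to justify the contingency in its purchasing budget.

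How much insurance does constant satisficing regret require? Two risks must be covered. Random consumption may exhaust the stock early. Also, a learner who is unsure of the means must aim above the threshold in every period, and the stock spent on this cannot be recovered without falling below the threshold later. Both risks turn out to cost order $\sqrt{T\log T}$, so the price of learning appears only in the leading constant.

The corresponding gap is $\Delta=\gamma\sqrt{\log T/T}$. At this scale the finite-armed bound of Feng et al. (2026), $\tilde O(\min\{1/\Delta,\sqrt T\})$, equals $T^{1/2+o(1)}$ for every $\gamma$. In this paper, we show that the optimal regret falls from order $\sqrt T$ to a constant as $\gamma$ increases, and we locate the transition.

### 1.1 Main Contribution

- In Section 2, we define the critical gap of an instance and the parameters $\sigma$ and $\kappa=\sigma e^{\phi\cot\phi}$.
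- In Section 3, we describe SPIRAL (Satisficing via Pooled Inventory Release And Learning). It pools the spare stock at dual prices and releases a prescribed fraction in each period.
- In Section 4, we prove that SPIRAL has constant regret whenever $\gamma>e\sigma$. Under weak correlation, $\gamma>\kappa$ suffices.
- In Section 5, we prove lower bounds. They determine the critical gap and the entire regret exponent for known distributions, and for unknown distributions with one binding resource and weak correlation.
- In Section 6, we deduce a rule with no instance parameters. A safety stock of $c_0\sqrt{T\log T}$ units of each resource suffices on all nondegenerate instances if $c_0>e/2$, and fails on some if $c_0<e/2$. With known distributions the constant is $1/2$.

### 1.2 Related Works

The closest work is Feng et al. (2026), whose model and regret we use. They observe that feasibility in expectation does not prevent early depletion. With a $\sqrt T$-regret oracle, their algorithm therefore withholds $10\sqrt{T\log(2dT^2)}$ units of each of the $d$ resources. They give no lower bound on the stock required.

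Without resources, constant regret is due to Bubeck et al. (2013) when the optimal mean is known, and to Michel et al. (2023) and Feng et al. (2025) for satisficing thresholds. We use the last of these as a subroutine. Zhang et al. (2026) show that nonstationarity destroys constant regret.

BwK was introduced by Badanidiyuru et al. (2018). Nondegeneracy assumptions like ours underlie the logarithmic standard regret bounds of Flajolet and Jaillet (2015) and Li et al. (2021). Standard regret lets a surplus offset a deficit, so those bounds do not control satisficing regret. In online convex optimization with noisy constraints, Aggarwal (2026) shows that $\sqrt{T\log T}$ is the optimal order of budget violation. That result concerns a different objective and does not identify the constant.

Several of our tools have precedents:

- Exploring by mixing with a safe action comes from stage-wise safe bandits (Khezeli and Bitar 2020).
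- Linear feedback on consumption errors appears in Jasin (2014), and aggregation at dual prices in Harrison and López (1999).
- We use the orthogonality of recursive residuals (Brown et al. 1975).
- Our lower bound uses the change of measure of Lai and Robbins (1985) along a time-varying path. Such paths also appear in fixed-budget identification (Komiyama et al. 2022).

## 2. Problem Formulation

### 2.1 Notations

We write $x^+=\max\{x,0\}$ and $\varepsilon=\varepsilon_T=\sqrt{\log T/T}$. Limits are taken as $T\to\infty$, with the numbers of arms and resources fixed. Both $f\lesssim g$ and $f=\tilde O(g)$ mean $|f|\le Cg\log^CT$, where $C$ does not depend on $T$ or on the time step.

### 2.2 Model

**Bandits with Resource Constraints.** There are $K$ arms and $d$ resources. An instance $\nu$ gives each arm $x$ a law $\nu_x$ for the outcome $(Y,C)\in[0,1]\times[0,1]^d$, with mean $(r(x),c(x))$. A null arm has outcome zero. We extend $r$ and $c$ linearly to policies, that is, distributions over arms.

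The budget is $bT$, with $b\in(0,\infty)^d$. At step $t$ the learner chooses a policy $\pi_t$ from the history and its private randomness. An arm $X_t\sim\pi_t$ is drawn, and the learner observes $X_t$ and $(Y_t,C_t)\sim\nu_{X_t}$. Once the total consumption of some resource exceeds its budget, only the null arm may be played. The satisficing regret and the LP value are
$$\mathrm{Regret}_S=\mathbb E\sum_{t=1}^T\big(S-r(\pi_t)\big)^+,\qquad Z(\nu,b)=\max\{r(\pi):c(\pi)\le b\}.$$

**Assumption 1 (Nondegeneracy).** The LP has an optimal solution $\pi^*$, with support $I$ and a nonempty set $J$ of tight resources, and a dual optimal solution $(\mu,\lambda)$, such that:

1. the vectors $(1,c_J(x))$, $x\in I$, form a basis of $\mathbb R^{1+|J|}$;
2. $\lambda_j>0$ for $j\in J$, and the reduced cost $g(x)=\mu+\lambda\cdot c(x)-r(x)$ is positive for $x\notin I$.

We use the standard consequences. The primal and dual solutions are unique. Under small perturbations $I$ and $J$ do not change, and $(\pi^*,\lambda,Z)$ vary smoothly, with
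$$dZ=dr(\pi^*)-\lambda\cdot dc(\pi^*)+\lambda\cdot db.$$
Moreover $g=0$ on $I$, and every policy satisfies
$$r(\pi)=Z+\lambda\cdot(c(\pi)-b)-g(\pi).\tag{1}$$
By item 1, $\lambda\cdot c(x)$ is not constant on $I$. Hence neither is $r(x)$, and $\max_xr(x)>Z$.

**Noise Parameters.** Draw $X\sim\pi^*$ and $(Y,C)\sim\nu_X$. Put $N_r=Y-r(X)$ and $N_c=\lambda\cdot(C-c(X))$, and define
$$\sigma^2=\mathrm{Var}(\lambda\cdot C),\qquad \tau^2=\min_{a\in\mathbb R}\mathrm{Var}\big(aN_r+(1-a)N_c\big).\tag{2}$$
Since $\tau^2\le\mathrm{Var}(N_c)<\sigma^2$, we may set
$$\phi=\arccos(\tau/\sigma)\in(0,\pi/2],\qquad \kappa=\sigma e^{\phi\cot\phi}\in[\sigma,e\sigma).$$
The instance is *weakly correlated* if $\mathrm{Cov}(N_r,N_c)<\min\{\mathrm{Var}N_r,\mathrm{Var}N_c\}$. The minimizer in (2) is then unique and lies in $(0,1)$. This holds, for example, if reward and consumption are independent given the arm and both variances are positive.

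**Critical Gap.** Fix $(\nu,b)$ satisfying Assumption 1, and let $\gamma>0$. A *$\gamma$-sequence* is a sequence of problems $(\nu_T,b_T,S_T)$ with $\nu_T\to\nu$ in total variation, $b_T\to b$, and
$$\liminf_T\frac{Z(\nu_T,b_T)-S_T}{\varepsilon_T}\ge\gamma.$$
An algorithm sees $(T,b_T,S_T)$ but not $\nu_T$. The *critical gap* $\kappa^*$ is the infimum of those $\gamma$ for which some algorithm has bounded regret on every $\gamma$-sequence. The *regret exponent* is
$$\chi(\gamma)=\inf_{\text{algorithms}}\ \sup_{\gamma\text{-sequences}}\ \limsup_T\frac{\log(1+\mathrm{Regret}_S)}{\log T}.$$
We write $\kappa_0^*$ and $\chi_0$ for the same quantities when the algorithm is told $\nu_T$.

### 2.3 Model Discussion

**1. The Gap Measures Safety Stock.** Adding a vector $s$ to the budget raises $Z$ by $\lambda\cdot s/T$ to first order. So $\kappa^*\sqrt{T\log T}$ is the required safety stock at dual prices, and $\kappa^*/\kappa_0^*$ is the price of learning.

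**2. The Definition Is Local Minimax.** An algorithm could have one fixed instance built into it, so the price of learning must be measured on nearby instances. Our lower bounds hold even if the algorithm knows the limit $\nu$. Our algorithm does not use it.

## 3. SPIRAL: Satisficing with Minimal Safety Stock

### 3.1 Algorithm Template

SPIRAL takes $T$, $b$, $S$ and a confidence parameter $z>0$. Let $m=\lceil T^{2/5}\rceil$, $n=T-m$, $h=T^{4/5}$ and $\beta=z\sqrt{\log T}$.

We use the following result of Feng et al. (2025). Consider a $K$-armed bandit without resources, with rewards in $[0,1]$, whose best mean exceeds a threshold $S''$ by $\delta>0$. At every horizon, their algorithm SELECT pulls arms $x_t$ with $\mathbb E\sum_t(S''-r(x_t))^+\le(K/\delta)\,\mathrm{polylog}(K/\delta)$.

**Step 0. Pilot.** Start SELECT with threshold $S''=S/(1-1/\log T)$. For $m$ steps, give weight $1-1/\log T$ to the arm it requests and weight $1/\log T$ to the uniform policy. Advance SELECT whenever the requested arm is drawn.

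Let $\hat\nu$ be the resulting empirical instance. If some arm is unsampled or $(\hat\nu,b)$ violates Assumption 1, play the null arm from now on. Otherwise compute $I,J,\hat\pi,\hat\lambda,\hat Z,\hat\sigma$ from $(\hat\nu,b)$.

If $\hat\nu$ is weakly correlated, let $a$ be its minimizer in (2). Otherwise let $a=0$. Let $\hat\tau^2$ be the variance of $aN_r+(1-a)N_c$ for the instance $\hat\nu$, and put $S'=\max\{S,\hat Z-T^{-1/6}\}$.

Restart the clock, so that the remaining steps are $t=1,\dots,n$. Resource vectors are now restricted to $J$ unless stated otherwise. Put $v=\mathbf 1/\|\hat\lambda\|_1$ and $\Pi=\mathrm{Id}-v\hat\lambda^\top$.

**Step 1. Release Schedule.** Set $F_n=\sqrt T/\log T$. For $t=n,\dots,m+1$, set
$$F_{t-1}=\frac{\hat\tau}{\sqrt{t-1}}+\sqrt{F_t^2+\hat\sigma^2},\qquad \psi_t=\frac{\hat\tau}{F_{t-1}\sqrt{t-1}}\in[0,1).\tag{3}$$
Define the design gap $\Delta_0=(\beta F_m+\sqrt T)/T$.

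**Step 2. Warm-up.** For $t\le m$, play the policy on $I$ whose mean consumption under $\hat\nu$ is $b+T^{-1/6}v$.

**Step 3. Feedback.** Let $D_t$ be the remaining budget after step $t$, minus $(n-t)b$. The pooled spare stock is
$$Q_t=\hat\lambda\cdot D_t+(n-t)\Delta_0.$$
Let $\hat r_t$ and $\hat c_t$ be the empirical means of the arms over steps $1,\dots,t-1$. For $t>m$, choose weights $\pi_t$ on $I$, summing to one, that solve
$$a\big(\hat r_t(\pi_t)-S'\big)+(1-a)\big(\hat\lambda\cdot(\hat c_t(\pi_t)-b)+\Delta_0\big)=\psi_tQ_{t-1}+T^{-1/30}t^{-1/2},\tag{4}$$
$$\Pi\big(\hat c_t(\pi_t)-b\big)=\Pi D_{t-1}/h.\tag{5}$$

**Safeguard.** In Steps 2 and 3, play $\hat\pi$ instead unless the prescribed weights are uniquely defined and form a policy within $\ell_1$-distance $T^{-1/7}$ of $\hat\pi$.

A learner who is told the mean rewards replaces each $Y_t$ by $r(X_t)$ and takes $a=1$, so that $\hat\tau=0$. We call this the *informed variant*.

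### 3.2 Novelty of SPIRAL

The following comments are motivation and are not used in the proofs.

**1. Consumption Is Evidence about Reward.** By (1), a policy on $I$ that spends enough also earns enough. The left side of (4) combines this evidence with the observed rewards, which reduces the estimation noise to $\tau$.

**2. One Stock Covers Both Risks.** A margin $\beta\tau/\sqrt t$ in every period, together with a separate reserve against depletion, would cost $(\sigma+2\tau)\beta\sqrt T$. This can approach $3\sigma\beta\sqrt T$. SPIRAL lowers its margin after unlucky consumption, because an unlucky estimate on the same path is then less likely than the failure probability it has to guarantee. Recursion (3) is the resulting accounting: estimation margins add linearly, and consumption noise adds in quadrature.

**3. Resources Are Pooled.** Equation (5) corrects imbalances between resources at no first-order cost in reward. Only the dual-priced total needs protection.

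## 4. Regret Analysis

The constant $\kappa$ comes from the release schedule.

**Lemma 1.** *Uniformly over $(\hat\sigma,\hat\tau)$ in compact subsets of $\{0\le\hat\tau<\hat\sigma\}$,*
$$F_m/\sqrt T\to\hat\sigma e^{\hat\phi\cot\hat\phi},\qquad\text{where }\hat\phi=\arccos(\hat\tau/\hat\sigma).$$

Let $\bar\kappa=\kappa$ if $\nu$ is weakly correlated, and $\bar\kappa=e\sigma$ otherwise. For the informed variant, let $\bar\kappa=\sigma$.

**Theorem 1.** *Under Assumption 1, run SPIRAL with $z=z_T\to z_\infty>0$. If $\gamma>z_\infty\bar\kappa$, then on every $\gamma$-sequence*
$$\mathrm{Regret}_S\le O(1)+\tilde O\big(T^{(1-z_T^2)/2}\big).$$
*In particular, the single choice $z_T=1+(\log T)^{-1/2}$ gives bounded regret for every $\gamma>\bar\kappa$.*

*Proof.* Lemma 1 and the three propositions below are proved in Appendix A. Here and there, $r,c,b,S,Z,\lambda,\pi^*$ refer to the $T$-th problem, and $T$ is large.

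**Step 1. The Pilot.** Call the pilot *good* if all empirical first and second moments of the arms are accurate to $\tilde O(T^{-1/5})$.

**Proposition 1.** *The pilot has expected satisficing regret $O(1)$ and is good with probability $1-O(T^{-2})$. After a good pilot, $I$ and $J$ are correct, $(\hat\pi,\hat\lambda,\hat Z)$ are accurate to $\tilde O(T^{-1/5})$, and for a constant $c_1>0$,*
$$(1+c_1)\Delta_0\le\Delta':=Z-S'\le2T^{-1/6}.$$

Condition on a good pilot. We analyze the process with the depletion rule switched off, which agrees with the real process until depletion. The real regret is at most the deficits of this process plus the number of steps after depletion.

**Step 2. Comparison with a Linear Process.** Define the martingale differences
$$\xi_t=\hat\lambda\cdot(C_t-c(\pi_t)),\qquad \zeta_t=a(Y_t-r(X_t))+(1-a)\hat\lambda\cdot(C_t-c(X_t)),$$
and let $\bar\zeta_t=t^{-1}\sum_{s\le t}\zeta_s$. Starting from $M_m=F_m$ and $L_m=0$, put
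$$M_t=(1-\psi_t)M_{t-1},\qquad L_t=(1-\psi_t)L_{t-1}+\xi_t-\bar\zeta_{t-1},\qquad U_t=\psi_tL_{t-1}+\bar\zeta_{t-1}.$$

**Proposition 2.** *With probability $1-O(T^{-2})$, the warm-up has no deficit, no resource outside $J$ is depleted, and for all $m<t\le n$:*

1. *$|L_t|\lesssim\sqrt t$, $\ |U_t|\lesssim t^{-1/2}$ and $\|\Pi D_t\|\lesssim T^{2/5}$;*
2. *$Q_t\ge\beta M_t-L_t+2T^{0.45}$;*
3. *$r(\pi_t)-S\ge\beta\psi_tM_{t-1}+\frac12T^{-1/30}t^{-1/2}-U_t$.*

**Step 3. Failure Probabilities.**

**Proposition 3.** *For every $m<t\le n$,*
$$\mathbb P\big(U_t\ge\beta\psi_tM_{t-1}+\tfrac12T^{-1/30}t^{-1/2}\big)\le T^{-z^2/2},\qquad \mathbb P\big(L_n\ge\beta M_n+T^{0.45}\big)\le T^{-z^2/2}.$$

**Step 4. Finish the Proof.** The exceptional events in Propositions 1 and 2 contribute $o(1)$. Outside them, the deficit at step $t$ is $\tilde O(t^{-1/2})$, and it is nonzero only on the first event of Proposition 3. These deficits sum to $\tilde O(T^{1/2-z^2/2})$ in expectation.

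No resource is depleted in the first $2m$ steps. Afterwards, in every coordinate,
$$D_t=\big(Q_t-(n-t)\Delta_0\big)v+\Pi D_t\ge-\tilde O(\sqrt T).$$
The remaining budget $D_t+(n-t)b$ can therefore be negative only in the last $\tilde O(\sqrt T)$ steps. Outside the second event of Proposition 3 we have $Q_n\ge T^{0.45}$, so $D_n\ge0$ and nothing is depleted. Depletion thus also costs $\tilde O(T^{1/2-z^2/2})$.

Finally, $z_T=1+(\log T)^{-1/2}$ gives $T^{(1-z_T^2)/2}\le e^{-\sqrt{\log T}}$, which decays faster than every power of $\log T$. ∎

## 5. Matching Lower Bound

**Theorem 2.** *Under Assumption 1, let $b_T=b$ and $S_T=Z(\nu,b)-\gamma\varepsilon_T$. Fix any algorithm.*

*(a) If $z>\gamma/\sigma$, its regret on $\nu$ itself is at least $T^{(1-z^2)/2-o(1)}$.*

*(b) If $|J|=1$ and $z>\gamma/\kappa$, there are instances $\nu_T\to\nu$ with $Z(\nu_T,b)=Z(\nu,b)+O(\varepsilon_T^2)$ on which its regret is at least $T^{(1-z^2)/2-o(1)}$.*

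*Proof Sketch.* The complete proof is in Appendix B. For (b), we draw arms and outcomes from a slowly drifting law under which the stock drains too fast. At each time we identify a pessimistic stationary instance that could have produced the data so far with probability $T^{-z^2/2}$. The learner must meet the threshold on each of these instances in turn. For the drift in the next lemma, doing so costs more than the spare stock. ∎

**Lemma 2.** *If $z>\gamma/\kappa$, there is a bounded, piecewise continuous function $p\ge0$ on $[0,1]$, vanishing near $0$, such that $\mathcal E(s):=z^2-\int_0^sp^2\ge0$ and*
$$\int_0^1\Big(\sigma p(s)+\tau\sqrt{\mathcal E(s)/s}\Big)\,ds>\gamma.$$

Theorems 1 and 2 together give our main result.

**Theorem 3.** *Under Assumption 1:*

*(a) $\kappa_0^*=\sigma$ and $\chi_0(\gamma)=\frac12(1-\gamma^2/\sigma^2)^+$.*

*(b) $\sigma\le\kappa^*\le e\sigma$.*

*(c) If $\nu$ is weakly correlated, then $\kappa^*\le\kappa$. If $|J|=1$, then $\kappa^*\ge\kappa$. If both hold, then*
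$$\kappa^*=\sigma e^{\phi\cot\phi},\qquad \chi(\gamma)=\tfrac12\big(1-\gamma^2/\kappa^2\big)^+.$$

*Proof.* For the upper bounds, let $z_\infty\uparrow\gamma/\bar\kappa$ in Theorem 1. The problems in Theorem 2 form $\gamma$-sequences, so the lower bounds follow by letting $z\downarrow\gamma/\sigma$ or $z\downarrow\gamma/\kappa$. ∎

## 6. Examples

**1. One Arm and the Null Arm.** Let reward and consumption be independent Bernoulli$(1/2)$ variables, and let $b=1/4$. Then $\lambda=1$, $\sigma^2=3/16$ and $\tau^2=1/16$. The required safety stock is about $0.433\sqrt{T\log T}$ with known distributions, and about $0.851\sqrt{T\log T}$ with learning.

**2. Pricing with a Finite Menu.** There is one resource, $C$ indicates a sale, and $Y=p_XC$ for the posted price $p_X$. Suppose Assumption 1 holds and $\pi^*$ mixes two distinct prices with sale probabilities in $(0,1)$. Here
$$aN_r+(1-a)N_c=(ap_X+(1-a)\lambda)(C-c(X)),$$
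and the first factor cannot vanish at both prices. Thus $\tau>0$ and $\sigma<\kappa\le\kappa^*\le e\sigma$, so learning strictly increases the required stock. The instances built in Appendix B preserve the relation $Y=p_XC$.

**3. The Worst Case.** For $\rho\in(0,1/2)$, take two non-null arms with consumption Bernoulli$(\frac12\pm\rho)$ and independent reward Bernoulli$(\frac12\pm\rho^2)$, and let $b=1/2$. Assumption 1 holds with $\lambda=\rho$ and $\mu=(1-\rho)/2$. We have
$$\sigma=\frac\rho2,\qquad \frac1{\tau^2}=\frac1{\rho^2(1/4-\rho^2)}+\frac1{1/4-\rho^4}.$$
As $\rho\to0$, $\tau/\sigma\to1$, so $\kappa^*/\kappa_0^*\to e$. The factor $e$ in Theorem 3(b) is therefore best possible.

**Corollary 1.** *Let $(\nu_T,b_T^0)\to(\nu,b)$, where $(\nu,b)$ satisfies Assumption 1, and let $S_T\le Z(\nu_T,b_T^0)$. Give the learner the budget $b_T^0T$ plus $c_0\sqrt{T\log T}$ units of each resource, with $c_0\ge0$.*

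- *If $c_0>e/2$, SPIRAL with $z_T=1+(\log T)^{-1/2}$ has bounded regret.*
- *If $c_0<e/2$, there is a limit $(\nu,b)$ such that every algorithm has regret $T^{\Omega(1)}$ on some such sequence.*

*With known distributions, the same holds for the informed variant and the constant $1/2$.*

*Proof.* The gap is at least $(c_0\|\lambda\|_1-o(1))\varepsilon_T$. Also $\sigma\le\|\lambda\|_1/2$, because $\lambda\cdot C\in[0,\|\lambda\|_1]$. Theorem 1 gives sufficiency.

If $c_0<e/2$, choose $\rho$ in Example 3 and $\gamma$ with $\lambda c_0<\gamma<\kappa$. Apply Theorem 2(b) with some $z<1$, and put $b_T^0=b-c_0\varepsilon_T$. For large $T$,
$$Z(\nu_T,b_T^0)=Z(\nu,b)-(\lambda c_0+o(1))\varepsilon_T\ge S_T,$$
as required. With known distributions, use Theorem 2(a) and $\sigma=\lambda/2$. ∎

## 7. Conclusion

On nondegenerate instances, constant satisficing regret needs a safety stock of order $\sqrt{T\log T}$. Learning multiplies this stock by at most $e$, and that factor is sharp. Our results are asymptotic and concern the realizable case. The auxiliary exponents in SPIRAL were chosen for the proof and are not tuned for practice.

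The instance-wise constant with learning remains open in two cases, where we only bracket it. With strongly correlated noise, the best weight $a$ can leave $[0,1]$, and our comparison argument then fails. With several binding resources, the learner can vary its mixture over time without changing its reward, which our lower bound does not control.

# Appendix

## A. Proofs for Theorem 1

### A.1 Proof of Lemma 1

We drop the hats. The sequence $F_t$ is decreasing in $t$. Backward induction with the triangle inequality in $\mathbb R^2$ gives
$$F_m\le\sum_{t=m}^{n-1}\frac{\tau}{\sqrt t}+\sqrt{F_n^2+n\sigma^2}=O(\sqrt T).$$
For $u,H>0$, define
$$W=\sqrt H+\sigma\sqrt u\,e^{i\phi},\qquad \Phi(u,H)=\log|W|+\cot\phi\cdot\arg W.$$
Using $\sigma\cos\phi=\tau$, differentiation gives
$$\partial_H\Phi=\frac1{2|W|^2},\qquad \partial_u\Phi=\frac{2\tau\sqrt{H/u}+\sigma^2}{2|W|^2}.$$
By (3),
$$F_{t-1}^2-F_t^2=\frac{2\tau F_{t-1}}{\sqrt{t-1}}-\frac{\tau^2}{t-1}+\sigma^2.$$
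On the segment from $(t,F_t^2)$ to $(t-1,F_{t-1}^2)$, we have $|W|\ge F_n$ and $F_t/\sqrt t\le\sqrt{H/u}\le F_{t-1}/\sqrt{t-1}$. By the mean value theorem,
$$\big|\Phi(t-1,F_{t-1}^2)-\Phi(t,F_t^2)\big|\le\frac1{2F_n^2}\left[2\tau\Big(\frac{F_{t-1}}{\sqrt{t-1}}-\frac{F_t}{\sqrt t}\Big)+\frac{\tau^2}{t-1}\right].$$
The sum over $t$ is $O\big((F_m/\sqrt m+\log T)/F_n^2\big)=o(1)$.

Since $F_n=o(\sqrt n)$, we have $\Phi(n,F_n^2)=\log(\sigma\sqrt T)+\phi\cot\phi+o(1)$. Since $\sqrt m=o(F_m)$, we have $\Phi(m,F_m^2)=\log F_m+o(1)$. The lemma follows. ∎

### A.2 Proof of Proposition 1

Let $x_t$ be the arm requested by SELECT. Then
$$(S-r(\pi_t))^+\le(1-1/\log T)(S''-r(x_t))^+\le\pi_t(x_t)(S''-r(x_t))^+.$$
SELECT advances with probability $\pi_t(x_t)$, so the pilot's expected regret is at most that of SELECT over $m$ steps. Since $\max_xr(x)>Z$ in the limit problem, $\max_xr(x)-S''$ is bounded away from zero. This regret is therefore $O(1)$.

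By the Azuma–Hoeffding inequality, every arm is pulled at least $m/(2K\log T)$ times with probability $1-O(T^{-2})$. Hoeffding's inequality, with a union bound over sample counts, then gives the moment estimates. LP stability gives the claims about $I,J,\hat\pi,\hat\lambda,\hat Z$.

The difference $\hat\sigma^2-\hat\tau^2$ is at least the variance, under $\hat\pi$, of the arms' dual-priced empirical mean consumption. This is bounded away from zero, so Lemma 1 applies. Under weak correlation $(\hat\sigma,\hat\tau)\to(\sigma,\tau)$. In the informed variant $\hat\tau=0$. In all cases $\hat\sigma\to\sigma$ and $\hat\phi\cot\hat\phi<1$. Hence
$$\Delta_0\le(z_\infty\bar\kappa+o(1))\varepsilon.$$
Now $\Delta'=\min\{Z-S,\ Z-\hat Z+T^{-1/6}\}$ and $\gamma>z_\infty\bar\kappa$ give the last claim. ∎

### A.3 Proof of Proposition 2

**Concentration.** The safeguard ensures $\|\pi_t-\pi^*\|_1=O(T^{-1/7})$ at every step. By Azuma–Hoeffding, the following hold with probability $1-O(T^{-2})$ for all $m\le t\le n$ and $x\in I$, in all $d$ coordinates.

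- The sums over $s\le t$ of $\mathbf 1\{X_s=x\}-\pi_s(x)$, of $\mathbf 1\{X_s=x\}(Y_s-r(x),\,C_s-c(x))$, and of $C_s-c(\pi_s)$ are $\tilde O(\sqrt t)$.
- $\sum_{m<s\le t}(1-1/h)^{t-s}(C_s-c(\pi_s))=\tilde O(\sqrt h)$.

We work on this event. Resources outside $J$ have constant slack at $\pi^*$, so they are not depleted. The warm-up policy is within $O(T^{-1/6})$ of $\hat\pi$, so it passes the safeguard. Its reward is $\hat Z+T^{-1/6}-\tilde O(T^{-1/5})\ge Z\ge S$.

For $t>m$, the number of earlier pulls of $x$ is $n_x=(t-1)\pi^*(x)(1+O(T^{-1/7}))$. Thus $\hat r_t$ and $\hat c_t$ are accurate to $\tilde O(t^{-1/2})$. The estimation error on the left side of (4) is
$$\sum_{x\in I}\frac{\pi_t(x)}{n_x}\sum_{s<t:\,X_s=x}\zeta_s=\bar\zeta_{t-1}+\tilde O(T^{-1/7}t^{-1/2}).\tag{6}$$
We also have $|\bar\zeta_t|\lesssim t^{-1/2}$. The weights of $\xi_s-\bar\zeta_{s-1}$ in $L_t$ are monotone in $s$ and lie in $[0,1]$, so summation by parts gives $|L_t|\lesssim\sqrt t$. Since $F_{t-1}\ge F_n$, we have $\psi_t\lesssim(tT)^{-1/2}$, and hence $|U_t|\lesssim t^{-1/2}$.

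**Induction.** We claim that at every step $t>m$ the safeguard is not triggered and
$$\big|(\lambda-\hat\lambda)\cdot(c(\pi_t)-b)\big|\le T^{-1/20}(\Delta'+t^{-1/2}).\tag{7}$$
Suppose the claim holds at step $s$. Put
$$f_s=\hat\lambda\cdot(c(\pi_s)-b)+\Delta_0,\qquad u_s=r(\pi_s)-S'-f_s.$$
By (1), $u_s=\Delta'-\Delta_0+(\lambda-\hat\lambda)\cdot(c(\pi_s)-b)$. Proposition 1 and (7) give
$$-T^{-1/20}s^{-1/2}\le u_s\le2\Delta'+s^{-1/2}.\tag{8}$$
By definition $Q_s=Q_{s-1}-f_s-\xi_s$. Equations (4)–(6) therefore give, with $w_s=(1+o(1))T^{-1/30}s^{-1/2}$,
$$r(\pi_s)-S'=\psi_sQ_{s-1}-\bar\zeta_{s-1}+(1-a)u_s+w_s,\tag{9}$$
$$Q_s=(1-\psi_s)Q_{s-1}-(\xi_s-\bar\zeta_{s-1})+au_s-w_s,\tag{10}$$
$$\Pi D_s=(1-1/h)\Pi D_{s-1}+\Pi(\hat c_s-c)(\pi_s)-\Pi(C_s-c(\pi_s)).\tag{11}$$
The initial values are $D_m=O(m)$ and $Q_m=\beta F_m+\sqrt T+O(m)$.

Now assume the claim for all $m<s<t$. We use (8), (10), (11) and the bound $\sum_{s<t}(1-1/h)^{t-1-s}s^{-1/2}\le3\sqrt h$. They give, with constants independent of $t$,
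$$|Q_{t-1}|\lesssim\sqrt T+t\Delta',\qquad\|\Pi D_{t-1}\|\lesssim T^{2/5}.$$
Since $\hat\lambda\cdot v=1$ and $\hat\lambda^\top\Pi=0$, the system (4)–(5) is equivalent to the single equation $v\times(4)+(5)$. Its linear part is $\hat c_t+av(\hat r_t-\hat\lambda\cdot\hat c_t)$. On signed measures on $I$ of total mass zero this equals $c_J+o(1)$, because $r-\lambda\cdot c$ is constant on $I$. By Assumption 1 it has a bounded inverse.

Evaluating the residual at $\pi^*$ shows that the unique solution satisfies
$$\|\pi_t-\pi^*\|_1\lesssim\Delta'+t^{-1/2}+\psi_t|Q_{t-1}|+\|\Pi D_{t-1}\|/h\lesssim\Delta'+t^{-1/2}+T^{-2/5}.$$
This is $\tilde O(T^{-1/6})$, so the safeguard is not triggered. Multiplying by $\|\lambda-\hat\lambda\|\lesssim T^{-1/5}$ bounds the left side of (7) by $\tilde O\big(T^{-1/10}(\Delta'+t^{-1/2})\big)$. This completes the induction and proves item 1.

**Items 2 and 3.** Let $R_t=Q_t-\beta M_t+L_t$. Then $R_m=\sqrt T+O(m)$, and (10) gives $R_t=(1-\psi_t)R_{t-1}+au_t-w_t$. Since $a\in[0,1]$, (8) yields
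$$R_t\ge(M_t/F_m)R_m-O(T^{1/2-1/30}).$$
By (3), $(1-\psi_t)F_{t-1}\ge F_t$, so $M_t\ge F_t\ge F_n$. Hence $R_t=\Omega(\sqrt T/\log T)$ for all $m\le t\le n$, which proves item 2. Substituting $Q_{t-1}\ge\beta M_{t-1}-L_{t-1}$ and (8) into (9) proves item 3. ∎

### A.4 Proof of Proposition 3

By the safeguard and the accuracy of the pilot, the conditional covariance matrix of $(\xi_s,\zeta_s)$ is always within $O(T^{-1/7})$ of its analogue for $(\hat\pi,\hat\nu)$. That analogue is
$$\Sigma=\begin{pmatrix}\hat\sigma^2&\hat\tau^2\\ \hat\tau^2&\hat\tau^2\end{pmatrix}.$$
Indeed, for $\zeta=aN_r+(1-a)N_c$, the off-diagonal entry is
$$\mathrm{Cov}(N_c,\zeta)=\mathrm{Var}\,\zeta+a\,\mathrm{Cov}(N_c-N_r,\zeta).$$
The last term vanishes if $a=0$, if $a$ is the minimizer, or if $\zeta=0$.

Given the pilot, $L_t$ and $U_t$ are linear forms in $(\xi_s,\zeta_s)_s$ with deterministic coefficients. These coefficients are $O(\log T)$ for $L_t$ and $\tilde O(1/t)$ for $U_t$.

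First compute the variances as if the pairs were uncorrelated with covariance $\Sigma$. The residual $\iota_s=\xi_s-\bar\zeta_{s-1}$ satisfies $\mathrm{Cov}(\iota_s,\bar\zeta_t)=\hat\tau^2/t-\hat\tau^2/t=0$ for $t\ge s$. So the residuals are mutually uncorrelated, and the variance $V_t$ of $L_t$ obeys
$$V_t=(1-\psi_t)^2V_{t-1}+\hat\sigma^2+\frac{\hat\tau^2}{t-1},\qquad V_m=0.$$
By (3), $M_t^2-F_t^2$ obeys the same recursion without the last term, and it also vanishes at $t=m$. Thus $V_t\le M_t^2-F_t^2+O(\log T)$. Since $\psi_t^2F_{t-1}^2=\hat\tau^2/(t-1)$, the variance of $U_t$ is
$$\psi_t^2V_{t-1}+\frac{\hat\tau^2}{t-1}\le\psi_t^2M_{t-1}^2+O(\psi_t^2\log T).$$

Restoring the error in the covariances, the true predictable variances of $U_t$ and $L_n$ are at most
$$\psi_t^2M_{t-1}^2+\tilde O(T^{-1/7}/t)\qquad\text{and}\qquad M_n^2+\tilde O(T^{6/7}).$$
By Freedman's (1975) inequality, a martingale with increments bounded by $R$ and predictable variance at most $V$ exceeds $\beta\sqrt V+R\beta^2/3$ with probability at most $e^{-\beta^2/2}=T^{-z^2/2}$. The resulting thresholds are at most
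$$\beta\psi_tM_{t-1}+\tilde O(T^{-1/14}t^{-1/2})\qquad\text{and}\qquad\beta M_n+\tilde O(T^{3/7}).$$
Both lie below the thresholds in the proposition. ∎

## B. Proof of Theorem 2

Here $r,c,Z,\lambda,\pi^*$ refer to the fixed problem $(\nu,b)$, and time runs over $1,\dots,T$. Let $\mathcal F_t$ contain the private randomness and the first $t$ steps. Write $\mathbb E_t$ for expectation over $X\sim\pi_t$ and $(Y,C)\sim\nu_X$. Put
$$\xi_t=\lambda\cdot(C_t-c(\pi_t)),\qquad\delta_t=g(\pi_t)+|r(\pi_t)-Z|.$$

### B.1 Proof of Lemma 2

Let $\eta=\cos\phi$, $k=e^{\phi\cot\phi}$ and $\omega^*=\phi/\sin\phi$. The function
$$y(\omega)=ke^{-\eta\omega}\,\frac{\sin(\omega\sin\phi)}{\sin\phi}$$
solves $y''+2\eta y'+y=0$. It increases from $0$ to $1$ on $[0,\omega^*]$, with $y'(0)=k$ and $y'(\omega^*)=0$.

Parametrize $s=y^2$, and set $p=(z/k)e^{2\eta\omega}$. With primes denoting derivatives in $\omega$,
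$$\big((py')^2\big)'=-p^2s',\qquad(py'^2)'=-2pyy'-2\eta py'^2.$$
The first identity gives $\mathcal E=(py')^2\ge0$. By the second, the integral in the lemma equals
$$\sigma\int_0^{\omega^*}\big(2pyy'+2\eta py'^2\big)\,d\omega=\sigma zk=z\kappa>\gamma.$$
Now replace $p$ by zero on a short initial interval. This increases $\mathcal E$ and changes $\int p$ by arbitrarily little. ∎

### B.2 Tilted Laws

A *tilt* is a predictable, uniformly bounded sequence of functions $A_t$ of the arm and outcome, with $\mathbb E_tA_t=0$. Let $\mathbb P^A$ be the law of the interaction in which step $t$ has conditional density $1+\varepsilon A_t$ relative to its law under $\nu$. Thus $\mathbb P^0$ is the law under $\nu$.

**Lemma 3.** *Let $A,A'$ be tilts, let $\varsigma\le T$ be a stopping time, and let $G\in\mathcal F_\varsigma$. Suppose that $\sum_{t\le\varsigma}\mathbb E_t(A_t-A_t')^2\le(z^2+o(1))T$ on $G$, and that $\mathbb P^A(G)$ is bounded away from zero. Then $\mathbb P^{A'}(G)\ge T^{-z^2/2-o(1)}$.*

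*Proof.* Let $\Lambda_k=\sum_{t\le k}\log\frac{1+\varepsilon A_t}{1+\varepsilon A'_t}$. Its increments are $O(\varepsilon)$, and under $\mathbb P^A$ their conditional means are $\frac12\varepsilon^2\mathbb E_t(A_t-A_t')^2+O(\varepsilon^3)$.

The martingale part has variance $O(\log T)$. By Doob's inequality it stays below $(\log T)^{2/3}$ with probability $1-o(1)$. So $\Lambda_\varsigma\le(z^2/2+o(1))\log T$ on $G$, outside an event of probability $o(1)$. Now use $\mathbb P^{A'}(G)=\mathbb E^A[e^{-\Lambda_\varsigma}\mathbf 1_G]$. ∎

**Lemma 4.** *Let $\varsigma$ be the first $k$ with $\sum_{t\le k}\delta_t>T/\log T$, or $T$ if there is none. Suppose that the regret on $\nu$ is at most $T^{(1-z^2)/2}$ and that $\sum_{t\le\varsigma}\mathbb E_tA_t^2\le(z^2+o(1))T$. Then $\mathbb P^A\big(\sum_{t\le T}\delta_t\le T/\log T\big)\to1$.*

*Proof.* By (1),
$$\delta_t=\lambda\cdot(c(\pi_t)-b)+2(Z-r(\pi_t))^+\le\lambda\cdot(c(\pi_t)-b)+2\gamma\varepsilon+2(S-r(\pi_t))^+.$$
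Total consumption never exceeds the budget by more than one unit per resource. By Azuma–Hoeffding, $\sum_t\lambda\cdot(c(\pi_t)-b)\le T^{2/3}$ outside an event of $\mathbb P^0$-probability $e^{-\Omega(T^{1/3})}$.

Outside that event, $G=\{\sum_t\delta_t>T/\log T\}$ implies $\sum_t(S-r(\pi_t))^+\ge T/(3\log T)$. Markov's inequality gives $\mathbb P^0(G)\le T^{-z^2/2-1/3}$ for large $T$. Since $G\in\mathcal F_\varsigma$, Lemma 3 with $A'=0$ shows that $\mathbb P^A(G)$ cannot stay bounded away from zero along any subsequence. ∎

The budget rule also holds under $\mathbb P^A$. There the conditional mean of $C_t$ is $c(\pi_t)+O(\varepsilon)$, and that of $\lambda\cdot C_t$ is $\lambda\cdot c(\pi_t)+\varepsilon\mathbb E_t[A_t\xi_t]$. The martingale fluctuations are of order $\sqrt T=o(\varepsilon T)$. Using (1) and $g\ge0$, with $\mathbb P^A$-probability $1-o(1)$,
$$\frac1T\sum_tc(\pi_t)\le b+o(1),\qquad\sum_t(S-r(\pi_t))\ge\varepsilon\Big(\sum_t\mathbb E_t[A_t\xi_t]-\gamma T-o(T)\Big).\tag{12}$$

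In both parts of the theorem we may restrict to horizons at which the regret on $\nu$ is at most $T^{(1-z^2)/2}$. At all other horizons, $\nu$ itself proves the claim.

### B.3 Proof of Part (a)

Let $V_t=\sum_{s\le t}\mathbb E_s\xi_s^2$. Take $A_t=(z/\sigma)\xi_t$ while $V_{t-1}\le\sigma^2T$, and $A_t=0$ afterwards. Then $\sum_t\mathbb E_tA_t^2\le z^2T+O(1)$.

By Lemma 4, $\sum_t\delta_t=o(T)$ with $\mathbb P^A$-probability $1-o(1)$. Together with (12), this shows that the average policy is asymptotically feasible and optimal. By uniqueness it converges to $\pi^*$ in probability. Now
$$\mathbb E_t\xi_t^2=\mathbb E_t\big(\lambda\cdot(C-b)\big)^2-\big(\lambda\cdot(c(\pi_t)-b)\big)^2.$$
The first term is linear in $\pi_t$ and equals $\sigma^2$ at $\pi^*$. The second is $O(\delta_t)$. Hence $V_T=\sigma^2T+o(T)$ and $\sum_t\mathbb E_t[A_t\xi_t]\ge z\sigma T-o(T)$.

Since $z\sigma>\gamma$, (12) gives $\sum_t(S-r(\pi_t))^+\ge\sqrt T$ with $\mathbb P^A$-probability $1-o(1)$. By Lemma 3, this event has $\mathbb P^0$-probability at least $T^{-z^2/2-o(1)}$. ∎

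### B.4 Proof of Part (b)

If $\tau=0$, then $\kappa=\sigma$ and part (a) applies. Assume $\tau>0$, and let $\eta=\tau/\sigma$.

Since $|J|=1$, the set $I$ consists of two arms with different mean rewards. The mass of $\pi_t$ outside $I$ is $O(g(\pi_t))$. Therefore
$$\|\pi_t-\pi^*\|_1=O(\delta_t).\tag{13}$$

**The Instances.** Let $\zeta=aN_r+(1-a)N_c$ attain the minimum in (2), viewed as a function of the arm and outcome. It is centered given the arm. Under $\pi^*$, the first-order condition gives
$$\mathbb E[\zeta N_r]=\mathbb E[\zeta N_c]=\mathbb E[\zeta\,\lambda\cdot C]=\tau^2.\tag{14}$$
For fixed $\theta\in\mathbb R$, define $\nu^\theta$ by $d\nu_x^\theta=(1+\varepsilon\theta\zeta/\tau)\,d\nu_x$. Interaction with $\nu^\theta$ corresponds to the tilt $\theta\zeta/\tau$.

By (14), the first-order changes in $r(\pi^*)$ and $\lambda\cdot c(\pi^*)$ are equal. So $Z(\nu^\theta,b)=Z+O(\varepsilon^2)$. By (13) and (14), the mean rewards of $\nu^\theta$ satisfy
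$$r^\theta(\pi_t)=r(\pi_t)+\varepsilon\theta\big(\tau+O(\delta_t)\big).\tag{15}$$

**The Drifting Law.** Take $p$ from Lemma 2, and put $q(s)=-\eta\int_s^1p(u)u^{-1}du$. This function is Lipschitz, with $sq'(s)=\eta p(s)$ and $q(1)=0$. Define the tilt
$$A_t=p(t/T)\,\xi_t/\sigma+q(t/T)\,\zeta/\tau.$$
By (13) and (14), with $p$ and $q$ evaluated at $t/T$,
$$\mathbb E_t[A_t\xi_t]=\sigma p+\tau q+O(\delta_t),\tag{16}$$
$$\mathbb E_t(A_t-\theta\zeta/\tau)^2=p^2+2\eta p(q-\theta)+(q-\theta)^2+O(\delta_t).\tag{17}$$
Differentiating in $s$ verifies the identity
$$\int_0^s\big[p^2+2\eta p(q-\theta)+(q-\theta)^2\big]=\int_0^sp^2+s\,(q(s)-\theta)^2.\tag{18}$$
The integrand on the left is nonnegative. For $\theta=0$ and $s=1$, the right side is at most $z^2$. Also $\sum_{t\le\varsigma}\delta_t=o(T)$ for the stopping time of Lemma 4. That lemma therefore applies, and $\sum_t\delta_t\le T/\log T$ with $\mathbb P^A$-probability $1-o(1)$.

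**One Instance for Each Block.** For an integer $N$ and $k=1,\dots,N$, put
$$s_k=\frac kN,\qquad\theta_k=q(s_k)-\sqrt{\mathcal E(s_k)/s_k},\qquad\mathcal R_k=\sum_{s_{k-1}T<t\le s_kT}\big(S-r^{\theta_k}(\pi_t)\big),$$
where $s_0=0$. By (12), (15) and (16), with $\mathbb P^A$-probability $1-o(1)$,
$$\sum_{k=1}^N\mathcal R_k\ge\varepsilon T\left[\int_0^1(\sigma p+\tau q)-\frac\tau N\sum_{k=1}^N\theta_k-\gamma\right]-o(\varepsilon T).$$
The function $q$ is continuous, and $\sqrt{\mathcal E(s)/s}$ is monotone and integrable. So as $N\to\infty$, the bracket converges to
$$\int_0^1\Big(\sigma p+\tau\sqrt{\mathcal E/s}\Big)-\gamma,$$
which is positive by Lemma 2. Fix $N$ for which the bracket is positive.

For each large $T$, there is then some $k$ for which the event
$$G=\Big\{\mathcal R_k\ge\sqrt T,\ \ \sum_{t\le s_kT}\delta_t\le T/\log T\Big\}\in\mathcal F_{\lfloor s_kT\rfloor}$$
has $\mathbb P^A(G)\ge1/(2N)$.

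At $(s,\theta)=(s_k,\theta_k)$, the right side of (18) equals $z^2$. By (17) and Lemma 3, $G$ has probability at least $T^{-z^2/2-o(1)}$ under the stationary instance $\nu^{\theta_k}$. On $G$, the realized satisficing regret for that instance is at least $\sqrt T$. Taking $\nu_T=\nu^{\theta_k}$ completes the proof. ∎
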